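# Which Bridge Functions Make Proxy Causal Learning Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy causal learning recovers a dose-response curve under hidden confounding from an outcome bridge function or a treatment bridge function. We determine exactly what must be assumed about these functions for a consistent estimator to exist, when they range over symmetric convex classes and no density is assumed smooth. With finitely many doses, a consistent estimator exists if and only if one of the two classes is σ-precompact or lies within bounded distance of a finite-dimensional space. In particular, no estimator is consistent for all laws with complete proxies and continuous bridges. With a continuum of doses, on which the bridges may depend arbitrarily, the two approaches differ. A consistent estimator exists if and only if the treatment class is bounded or the outcome class lies within bounded distance of a finite-dimensional space. Thus a finite outcome proxy always suffices, while a binary treatment proxy does not. Every positive case is attained by a linear program that estimates no density ratio.

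## 1 INTRODUCTION

When all confounders are observed and overlap holds, a causal effect can be estimated consistently with no further modelling. One fits a universally consistent regression (Stone, 1977) and averages it over the confounders. Assumptions on the regression function matter only for the rate.

Proxy causal learning (PCL) replaces a hidden confounder $U$ by a treatment proxy $Z$ and an outcome proxy $W$. The effect of a treatment $A$ on an outcome $Y$ is then identified through an *outcome bridge* (Miao et al., 2018) or a *treatment bridge* (Deaner, 2018; Cui et al., 2024). Bozkurt et al. (2025a) showed that the treatment bridge can be fitted without estimating the density ratio in its definition. They proved consistency when three regression stages are well specified in reproducing kernel Hilbert spaces (RKHSs), and asked when one bridge is preferable to the other. This raises two questions. Which modelling assumptions are needed for consistency at all? Are they the same for the two bridges?

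We answer both questions for bridge classes that are convex and symmetric. Call a class *nearly bounded* if it lies within bounded $L^1$ distance of a finite-dimensional space. Call it *σ-precompact* if countably many compact sets cover it, as is true of an RKHS with a bounded kernel. A consistent estimator exists if and only if at least one class meets the condition in its column:

| | Treatment bridge class | Outcome bridge class |
|---|---|---|
| Finitely many doses | nearly bounded or σ-precompact | nearly bounded or σ-precompact |
| Continuum of doses | bounded | nearly bounded |

The classes constrain each dose separately, so no smoothness in the dose is assumed. The criterion and its proof give the following results.

- The standard identification assumptions do not imply that the effect can be estimated, even for a binary treatment and at an arbitrarily slow rate.
- For continuous treatments, the outcome bridge requires strictly weaker assumptions than the treatment bridge.
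- An outcome bridge method and a treatment bridge method cannot always be merged into one method that is consistent whenever either is.
- A norm bound on one bridge suffices for consistency, without smoothness and in any dimension.

Section 2 discusses earlier work and Section 3 states the criterion. Sections 4 and 5 give the estimator and its guarantee, and Section 6 gives the impossibility results. Proofs are in the supplementary material (S.M.).

## 2 RELATED WORK

The consistency theorems for PCL that we know of restrict the complexity of a bridge and also restrict a second object. Two-stage kernel methods model a conditional mean embedding and impose source conditions (Mastouri et al., 2021; Bozkurt et al., 2025a). Minimax methods assume that a second bridge is realizable or that a critic class is closed under conditional expectation (Kallus et al., 2021; Bennett et al., 2023). Doubly robust estimators for continuous treatments combine estimates of both bridges (Bozkurt et al., 2025b, 2026; Ham et al., 2026). These works give sufficient conditions, often with rates. We give no rates, but our conditions are also necessary.

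Our estimator uses the decoupled expectation of Bozkurt et al. (2025a), which builds on Kanamori et al. (2009). It is a form of norm-constrained balancing (Zubizarreta, 2015). Its analysis uses the observation of Deaner (2018) that each bridge stabilizes the equation for the other.

Robins and Ritov (1997), Canay et al. (2013) and Shah and Peters (2020) rule out guarantees that are *uniform* over a model, for causal effects, completeness and conditional independence respectively. We rule out consistency at each fixed law. Topological criteria for such questions go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). The closest results concern pointwise testing of conditional independence (Boeken et al., 2026; Sutherland, 2026). From this literature we take the use of Baire's theorem and of dependence hidden at fine scales. Our conclusion also resembles the theorem of Bakushinskii (1984) that regularization needs a known noise level.

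## 3 PROBLEM SETTING AND LEARNABILITY

### 3.1 Problem Setting

The variables $A,Z,W$ take values in standard Borel spaces $\mathcal A,\mathcal Z,\mathcal W$, and $|Y|\le1$. The hidden variable $U$ may take values in any standard Borel space. We observe $n$ independent copies of $(A,Z,W,Y)$. With $\mu(u,a)=\mathbb E[Y\mid U=u,A=a]$, the dose-response curve is
$$f(a)=\int\mu(u,a)\,P_U(du).$$
Fix probability measures $\nu_Z,\nu_W$ on the proxy spaces and a constant $C\ge3$.

**Assumption 3.1 (Proxies).** $Y\perp Z\mid U,A$ and $W\perp(Z,A)\mid U$.

**Assumption 3.2 (Overlap).** The measure $P_U\otimes P_A$ has a density $\rho\le C$ with respect to $P_{U,A}$. The densities $p(z\mid u,a)$ and $p(w\mid u)$ with respect to $\nu_Z$ and $\nu_W$ exist and lie in $[1/C,C]$.

A treatment bridge $\varphi$ and an outcome bridge $h$ are integrable functions with
$$\mathbb E[\varphi(Z,A)\mid U,A]=\rho(U,A),\qquad \mathbb E[h(W,A)\mid U,A]=\mu(U,A).\tag{1}$$
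For every bounded $e$, they satisfy the observable equations
$$\mathbb E[\varphi(Z,A)e(W,A)]=\mathbb E_W\mathbb E_A[e(W,A)],\qquad \mathbb E[(h(W,A)-Y)e(Z,A)]=0,\tag{2}$$
where $\mathbb E_W\mathbb E_A$ is expectation under $P_W\otimes P_A$. The first equation is that of Bozkurt et al. (2025a). Existence of both bridges identifies $f$ (Kallus et al., 2021).

We call $W$ *complete* if $\mathbb E[\ell(U,A)\mid W,A]=0$ forces $\ell=0$ for square-integrable $\ell$, and likewise for $Z$.

### 3.2 Characterization of the Learnable Models

**Definition 3.3.** A *bridge class* is a nonempty Borel subset of $L^1(\nu_Z)$ or $L^1(\nu_W)$ that is convex, symmetric about zero, and invariant under adding constants. It is

- *bounded* if it lies within bounded distance of the constants;
- *nearly bounded* if it lies within bounded distance of a finite-dimensional subspace;
- *σ-precompact* if it is covered by countably many compact sets.

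**Definition 3.4.** The model $\mathcal M(\mathcal F,\mathcal H)$ consists of all laws that satisfy Assumptions 3.1 and 3.2 and have bridges with $\varphi(\cdot,a)\in\mathcal F$ and $h(\cdot,a)\in\mathcal H$ for $P_A$-almost every $a$. A model is *learnable* if there are estimators $\hat f_n$ such that $\int|\hat f_n-f|\,dP_A\to0$ in probability under each of its laws.

**Theorem 3.5.** Let $\mathcal F$ and $\mathcal H$ be bridge classes.

1. If $2\le|\mathcal A|<\infty$, then $\mathcal M(\mathcal F,\mathcal H)$ is learnable if and only if at least one of $\mathcal F,\mathcal H$ is nearly bounded or σ-precompact.
2. If $\mathcal A$ is uncountable, then $\mathcal M(\mathcal F,\mathcal H)$ is learnable if and only if $\mathcal F$ is bounded or $\mathcal H$ is nearly bounded.

In the next two corollaries, $A$ is binary and both proxy spaces are $[0,1]$ with Lebesgue measure.

**Corollary 3.6 (No universal consistency).** No estimator is consistent under all laws that satisfy Assumptions 3.1 and 3.2 and have two complete proxies and two continuous bridges.

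**Corollary 3.7 (Methods cannot always be merged).** Let $\mathcal H$ be the unit ball of $L^1$ plus the constants, and let $\mathcal F$ be a Gaussian RKHS plus the constants. Then $\mathcal M(L^1,\mathcal H)$ and $\mathcal M(\mathcal F,L^1)$ are learnable, but their union is not.

**Corollary 3.8 (Separation).** Let $\mathcal A$ be uncountable, and let the bridge classes $\mathcal F,\mathcal H$ be linear spaces with $\dim\mathcal F\ge2$. Then $\mathcal M(\mathcal F,\mathcal H)$ is learnable if and only if $\dim\mathcal H<\infty$. In particular, a finite $\mathcal W$ suffices for learnability, and a two-point $\mathcal Z$ does not.

These statements are deduced from Theorems 5.1, 6.1 and 6.2 in S.M. (Sec. D).

## 4 METHODS

### 4.1 Balancing on Partitions

Let $N_n=\lfloor n^{1/20}\rfloor$. On each of $\mathcal A,\mathcal Z,\mathcal W$, fix a refining sequence of partitions that generates the Borel sets and has at most $N_n$ cells at stage $n$. A *step function* of stage $n$ is constant on products of these cells.

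**Treatment side.** A *candidate* is a step function $b(z,a)$ with $|b|\le N_n$. A *critic* is a step function $e(w,a)$ with $|e|\le1$. The imbalance of $b$ is
$$\hat D_n(b)=\max_e\Big|\frac1n\sum_i b(z_i,a_i)e(w_i,a_i)-\frac1{n^2}\sum_{i,j}e(w_j,a_i)\Big|.$$
Let $\hat F_nb(a)$ be the average of $y_ib(z_i,a_i)$ over the observations whose dose lies in the cell of $a$, or zero if there are none.

**Outcome side.** Candidates $b(w,a)$ and critics $e(z,a)$ obey the same bounds, and
$$\hat D_n(b)=\max_e\Big|\frac1n\sum_i\big(b(w_i,a_i)-y_i\big)e(z_i,a_i)\Big|,\qquad \hat F_nb(a)=\frac1n\sum_i b(w_i,a).$$

Write $\mathbb P_n$ for the empirical mean.

**Algorithm 4.1.** Given a side and a radius $\hat M$, let $\hat b_n$ minimize $\hat D_n$ over the candidates with $\mathbb P_n|b|\le\hat M$. Return $\hat f_n=\hat F_n\hat b_n$, clipped to $[-1,1]$.

The imbalance is a finite sum of absolute values, so this is a linear program.

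### 4.2 Choosing the Radius

**Rule 1.** Take a fixed number $\hat M=M$.

**Rule 2.** Fix $\delta_n\to0$ with $n^{1/5}\delta_n\to\infty$. Take the least positive integer radius at which the minimal imbalance is at most $\delta_n$, or $\hat M=1$ if there is none.

**Rule 3.** Suppose every member of $\mathcal H$ is at distance less than $M_0$ from the span of $\kappa=(\kappa_1,\dots,\kappa_d)$. Let $E_1,E_2,\dots$ enumerate an algebra that generates the Borel sets of $\mathcal Z\times\mathcal A$. Define $\hat\Gamma:\mathbb R^d\to\ell^2$ and $\omega_n$ by
$$(\hat\Gamma c)_j=2^{-j}\,\mathbb P_n\big[\mathbf 1_{E_j}(Z,A)\,c^\top\kappa(W)\,\mathbf 1\{|\kappa(W)|\le N_n\}\big],\qquad \omega_n=n^{-1/5}+\int_{|\kappa|>N_n}|\kappa|\,d\nu_W.$$
Let $\hat\lambda$ be the least singular value of $\hat\Gamma$ above $\sqrt{\omega_n}$, or $\infty$ if there is none. Take $\hat M=1+R(\hat\lambda)$, where
$$R(\lambda)=CM_0+C(1+CM_0)\lambda^{-1}\int|\kappa|\,d\nu_W.$$
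For finite $\mathcal A$ the rule has a treatment-side version. Exchange $Z$ and $W$, and let $\kappa$ list the products of the spanning functions with the indicators of the doses.

## 5 CONSISTENCY

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold, and let $b^*$ be a bridge on the side used by Algorithm 4.1. Suppose that the other bridge exists or that the other proxy is complete. Then $\int|\hat f_n-f|\,dP_A\to0$ almost surely in each of the following cases.

- (a) Rule 1 is used and $\mathbb E|b^*|<M$.
- (b) Rule 2 is used and $\min_b\mathbb E|b-b^*|=o(\delta_n)$, where the minimum is over the candidates of stage $n$.
- (c) Rule 3 is used and $b^*(\cdot,a)$ lies in the given nearly bounded class for almost every $a$. Here either the outcome side is used or $\mathcal A$ is finite.

**Comparison to kernel methods.** A nonnegative treatment bridge has $\mathbb E|\varphi|=1$, so it is always covered by (a) with $M=2$. On Euclidean cubes with dyadic cells, (b) with $\delta_n=1/\log n$ covers every bridge that is Hölder continuous in the proxy and the dose, of any order. This includes Gaussian RKHSs. Under Assumption 3.2, consistency in $L^1$ therefore needs no counterpart of the first-stage, third-stage or source assumptions of Bozkurt et al. (2025a).

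**Why the two bridges differ.** The law of $W$ given $U$ is shared by all doses. Hence $\mathbb E[h(W,a)\mid Z,A]$ lies in $[-1,1]$ even when $A\ne a$, and Rule 3 can pool all doses to bound the outcome bridge at each one. The law of $Z$ given $U$ may change with the dose, so the treatment bridge admits no such pooling.

## 6 IMPOSSIBILITY

A family of laws $\mathcal P_0$ is *inseparable* from a family $\mathcal P_1$ if the following holds. Whenever the rejection probability of a sequence of tests tends to one under every law in $\mathcal P_1$, its limit superior is one under some law in $\mathcal P_0$.

**Theorem 6.1.** Let $\mathcal A=\{-1,1\}$. Let $\mathcal F,\mathcal H$ be bridge classes that are not σ-precompact, and let $\mathcal F',\mathcal H'$ be bridge classes that are not nearly bounded. There is a family $\mathcal P_0\subset\mathcal M(\mathcal F,\mathcal H)$ inseparable from a family $\mathcal P_1\subset\mathcal M(\mathcal F+\mathcal F',\mathcal H+\mathcal H')$ such that:

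- in both families, $A$ is uniform, $Y$ is binary and both proxies are complete;
- in $\mathcal P_0$, $f=0$;
- in $\mathcal P_1$, $f(a)=a/8$ and $U$ takes finitely many values.

**Theorem 6.2.** Let $\mathcal A=\{-1,1\}\times[0,1]$. Let $\mathcal F$ be a bridge class that is not bounded and $\mathcal H$ one that is not nearly bounded. Then $\mathcal M(\mathcal F,\mathcal H)$ contains a family $\mathcal P_0$ with $f=0$ that is inseparable from a family $\mathcal P_1$ with $\int|f|\,dP_A\ge1/16$. In both, $A$ is uniform, $Y$ is binary and $W$ is complete.

The laws in Theorem 6.2 thus have the complete outcome proxy required for identification by Bozkurt et al. (2025a). We do not claim that $Z$ is complete there, since it may be binary.

The proofs combine two facts. A strong confounder that both proxies measure weakly produces the same data as a small latent perturbation with no treatment effect. That perturbation violates the bridge equations, but rapid oscillations can restore them while barely affecting a sample of any given size. The oscillations are in the proxies for Theorem 6.1 and in the dose for Theorem 6.2.

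## 7 CONCLUSION

Unlike adjustment for observed confounders, proxy causal learning needs a modelling assumption beyond identification in order to be consistent. Theorem 3.5 says exactly which assumptions on the bridges serve. With finitely many doses the two bridges play the same role. With continuous doses, a parametric model in the proxy suffices for the outcome bridge but not for the treatment bridge. The criterion covers symmetric convex classes, bounded outcomes and bounded densities. It concerns consistency and does not rank methods at a fixed sample size.

---

# Supplementary Materials

Section A proves Theorem 5.1. Section B collects facts about subsets of $L^1$, and Section C uses them to prove Theorems 6.1 and 6.2. Section D deduces the results of Section 3.

## A CONSISTENCY PROOFS

Let $D_n$ and $F_n$ be the population versions of $\hat D_n$ and $\hat F_n$. Let $\Pi_n$ denote conditional expectation given the stage-$n$ cell of $A$. Put $(q,q')=(\mu,\rho)$ on the treatment side and $(q,q')=(\rho,\mu)$ on the outcome side. By Assumption 3.1, on both sides,
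$$F_nb=\Pi_n[qb],\qquad D_n(b)=\max_e|\mathbb E[(b-q')e]|,\qquad f(A)=\mathbb E[qq'\mid A].$$

**Lemma A.1.** Suppose the other bridge exists or the other proxy is complete. If deterministic candidates $b_n$ satisfy $\mathbb E|b_n|\le M$ and $D_n(b_n)\to0$, then $F_nb_n\to f$ in $P_A$-probability.

*Proof.* Fix $\varepsilon>0$. There is a step function $e$ of the other proxy and the dose such that $r=q-\mathbb E[e\mid U,A]$ satisfies $\mathbb E|r|\le\varepsilon$. If the other bridge exists, approximate it in $L^1$. If the other proxy is complete, the functions $\mathbb E[e\mid U,A]$ have trivial orthogonal complement in $L^2(P_{U,A})$ and are therefore dense.

Since $Z\perp W\mid U,A$,
$$F_nb_n-\Pi_nf=\Pi_n[e(b_n-q')]-\Pi_n[rq']+\Pi_n[rb_n].$$
A critic may be multiplied by any sign that depends on the dose cell. Hence, for large $n$, the first term has $L^1$ norm at most $\|e\|_\infty D_n(b_n)$. The second has $L^1$ norm at most $C\varepsilon$.

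On a dose cell, $b_n$ depends only on its proxy, and $\mathbb E[|b_n|\mid U,A]$ is within a factor $C$ of the constant $\int|b_n|\,d\nu$. Therefore
$$|\Pi_n[rb_n]|\le C^2\,\Pi_n|r|\;\Pi_n|b_n|,\qquad \mathbb E|\Pi_n[rb_n]|^{1/2}\le C\sqrt{\varepsilon M}.$$
Finally, $\Pi_nf\to f$ by martingale convergence, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 5.1.** There are at most $N_n^3$ product cells $Q$. By Hoeffding's inequality and Borel–Cantelli, almost surely for large $n$, the empirical means of all $\mathbf 1_Q$ and $Y\mathbf 1_Q$ are within $n^{-2/5}$ of their expectations. Summing over cells and using $N_n^4\le n^{1/5}$ gives, uniformly over candidates,
$$\big|\mathbb P_n|b|-\mathbb E|b|\big|+|\hat D_n(b)-D_n(b)|+\int|\hat F_nb-F_nb|\,dP_A=O(n^{-1/5}).\tag{3}$$
For the last term on the treatment side, a dose cell $I$ contributes at most $N_n|(\mathbb P_n-\mathbb E)\mathbf 1_I|+|(\mathbb P_n-\mathbb E)[\mathbf 1_IYb]|$.

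By (3), Lemma A.1 and bounded convergence, it suffices to show that almost surely $\hat M$ is bounded and $\hat D_n(\hat b_n)\to0$.

Let $\tilde b$ be any integrable solution of the relevant equation in (2), and let $b_n$ be a candidate closest to it in $L^1(P)$. Then $D_n(b_n)\le\mathbb E|b_n-\tilde b|\to0$. Hence $\hat D_n(\hat b_n)\to0$ whenever $\liminf\hat M>\mathbb E|\tilde b|$. This proves (a).

In case (b), take $\tilde b=b^*$. Then $\hat D_n(b_n)=o(\delta_n)$, so eventually $\hat M\le\mathbb E|b^*|+2$ and $\hat D_n(\hat b_n)\le\delta_n$.

For (c), consider first the outcome side. Define
$$(\Gamma c)_j=2^{-j}\,\mathbb E[\mathbf 1_{E_j}(Z,A)\,c^\top\kappa(W)],$$
and let $\lambda$ be the least nonzero singular value of $\Gamma$, with $\lambda=\infty$ if $\Gamma=0$. The mean of $n$ i.i.d. Hilbert-space variables bounded by $B$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/(8B^2)}$ (Pinelis, 1994). Apply this in Hilbert–Schmidt norm with $B=N_n$ and $t=n^{-1/5}$. It gives $\|\hat\Gamma-\Gamma\|=O(\omega_n)$ almost surely, so $\hat M\to1+R(\lambda)$.

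It remains to find a solution of (2) with norm at most $R(\lambda)$. Write $h(\cdot,a)=c_a^\top\kappa+r_a$ with $\|r_a\|_1<M_0$. Choosing $c_a$ from a countable dense set makes it measurable in $a$.

Equation (1) holds $P_U\otimes P_A$-almost everywhere, and $W\perp(Z,A)\mid U$. So for almost every fixed $a$,
$$\big|\mathbb E[\mathbf 1_{E_j}(Z,A)h(W,a)]\big|=\big|\mathbb E[\mathbf 1_{E_j}(Z,A)\mu(U,a)]\big|\le1.\tag{4}$$
Thus $\|\Gamma c_a\|\le1+CM_0$, and the projection $\tilde c_a$ of $c_a$ onto $(\ker\Gamma)^\perp$ has norm at most $(1+CM_0)/\lambda$. The vector $\mathbb E[\kappa(W)\mid Z,A]$ is almost surely orthogonal to $\ker\Gamma$. Hence $\tilde b(\cdot,a)=\tilde c_a^\top\kappa+r_a$ solves (2), and $\mathbb E|\tilde b|\le R(\lambda)$.

On the treatment side with finite $\mathcal A$, write $\varphi=c^\top\kappa+r$ with a single vector $c$ and $\mathbb E|r|\le CM_0$. Equation (2) gives $|\mathbb E[\mathbf 1_{E_j}(W,A)\varphi(Z,A)]|\le1$ in place of (4). The rest is unchanged. ∎

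## B AUXILIARY RESULTS

Let $\nu$ be $\nu_Z$ or $\nu_W$. Write $\langle b,x\rangle=\int bx\,d\nu$ for $b\in L^1(\nu)$ and $x\in L^\infty(\nu)$.

**Theorem B.1** (Kechris, Saint Raymond; see Kechris, 1995, Corollary 21.23). A Borel subset of a Polish space that is not σ-precompact contains a closed set homeomorphic to $\mathbb N^{\mathbb N}$.

No nonempty relatively open subset of such a closed set is precompact.

**Lemma B.2.** Let $B\subset L^1(\nu)$ be bounded in norm and not precompact. There are $b_j\in B$ and a bounded sequence $\zeta_j\to0$ weak\* in $L^\infty(\nu)$ with $\langle b_j,\zeta_j\rangle=1$ and $\langle1,\zeta_j\rangle=0$.

*Proof.* Since $B$ is not totally bounded, there is $\delta>0$ such that $B$ does not lie within $\delta$ of any finite-dimensional subspace. Let $V_j$ be increasing finite-dimensional subspaces that contain $1$ and have dense union. Choose $b_j\in B$ at distance at least $\delta$ from $V_j$. Hahn–Banach gives $\zeta_j$ that vanishes on $V_j$, with $\langle b_j,\zeta_j\rangle=1$ and $\|\zeta_j\|_\infty\le1/\delta$. ∎

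**Lemma B.3.** Let $\mathcal C\subset L^1(\nu)$ be convex, symmetric and not nearly bounded. For any $x_1,\dots,x_k\in L^\infty(\nu)$, the set $\mathcal C$ has elements of arbitrarily large norm that annihilate every $x_i$.

*Proof.* By induction, it suffices to show that if $\mathcal C\cap\ker\ell$ is nearly bounded for a linear functional $\ell$, then so is $\mathcal C$. We may assume that $\ell$ does not vanish on $\mathcal C$. Let $\|\cdot\|'$ be the distance to a finite-dimensional subspace, with $\|\cdot\|'\le M$ on $\mathcal C\cap\ker\ell$.

Take $b,y\in\mathcal C$ with $\ell(y)>0$ and $|\ell(b)|\le2\ell(y)$. Then $b-\ell(b)y/\ell(y)$ lies in $3\mathcal C\cap\ker\ell$, so
$$\|b-\ell(b)\,y/\ell(y)\|'\le3M.$$
If $\ell$ is bounded on $\mathcal C$, one $y$ serves for all $b$, and we are done.

Otherwise choose $y_i\in\mathcal C$ with $\ell(y_i)=i$. The display gives $\|y_i/i-y_j/j\|'\le3M/i$ for $i\le j$. So $y_j/j$ has a limit $y_\infty$ in this complete seminorm, and $\|b-\ell(b)y_\infty\|'\le3M$ for every $b\in\mathcal C$. ∎

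## C IMPOSSIBILITY PROOFS

### C.1 A Family of Latent Laws

Let $\mathcal U=\{-1,1\}^{\mathbb N}$ with the uniform measure $du$. A *loading* is a continuous map $x:\mathcal U\to L^\infty(\nu)$ with $\int x\,du=0$. Loadings carry the supremum norm, and $\langle b,x\rangle$ denotes the function $u\mapsto\langle b,x(u)\rangle$.

A loading has *level* $k$ if it depends only on the first $k$ coordinates. Averaging out the later coordinates gives level-$k$ loadings that converge to $x$ and preserve any constraint $\langle b,x\rangle=0$. In particular, loadings have jointly measurable versions.

A *triple* $(\alpha,\beta,m)$ consists of a loading $\alpha$ on $\mathcal Z$, a loading $\beta$ on $\mathcal W$ with $\langle1,\beta\rangle=0$, and a continuous function $m$ on $\mathcal U$ with mean zero. Let $c\in\mathbb R$, and suppose
$$\|\alpha\|\le\tfrac12,\qquad\|\beta\|\le\tfrac14,\qquad|c|+\|m\|\le\tfrac34.\tag{5}$$
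Give $(U,A,Z,W,Y)$ the density
$$\big(1+s\,\alpha(u)(z)\big)\,\big(1+\beta(u)(w)+y\,(sc+m(u))\big),\tag{6}$$
where the dose $s$ and the outcome $y$ lie in $\{-1,1\}$ and have uniform reference measures.

Under (6), $U$ and $A$ are each uniform and Assumption 3.1 holds. Moreover
$$\rho=\frac1{1+s\langle1,\alpha\rangle}\le2,\qquad p(z\mid u,s)=\rho\,(1+s\alpha)\in[\tfrac13,3],\qquad p(w\mid u)=1+\beta,$$
so Assumption 3.2 holds. Also $\mu=sc+m$ and $f(s)=sc$. The bridges are as follows:

- $\varphi$ is a treatment bridge if $\langle\varphi,1\rangle=1$ and $\langle\varphi,\alpha\rangle=0$;
- $h+sc$ is an outcome bridge if $\langle h,1\rangle=0$ and $\langle h,\beta\rangle=m$.

Integrating out $u$ gives the observed density
$$1+s\big(T(z,w)+y\,g(z)\big),\qquad T=\int\alpha\otimes\beta\,du,\qquad g=c+\int\alpha\,m\,du.\tag{7}$$

A level-$k$ loading is *free* if $\operatorname{span}\{1,x(u):u\in\mathcal U\}$ has dimension $2^k$. Since $x$ has mean zero, this says that the $2^k$ functions $1+x(u)$ are linearly independent, and the same holds for $1-x(u)$. If $U$ is reduced to its first $k$ coordinates, a proxy with a free loading is complete.

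**Lemma C.1.** Let $L^1(\nu)$ be infinite-dimensional. Let $x$ be a loading of level $k$, let $b\in L^1(\nu)$, and let $\eta>0$.

1. There is an arbitrarily small level-$k$ loading $\Delta$, annihilated by $1$ and $b$, such that $x+\Delta$ is free.
2. Suppose $x$ is free and $\mathcal C$ is a bridge class that is not nearly bounded. There are $b'\in b+\mathcal C$, $v\in L^\infty(\nu)$ and a level-$k$ loading $\Delta$ with $\|v\|,\|\Delta\|\le\eta^2$ such that
$$\langle b'-b,1\rangle=\langle b'-b,x\rangle=0,\qquad\langle b',v\rangle=1,\qquad\langle1,v\rangle=\langle1,\Delta\rangle=\langle b',\Delta\rangle=0.$$
Moreover, $x+u_{k+1}(c_0+c_1v+\Delta)$ is free at level $k+1$ whenever $c_1\ne0$.

*Proof.* Given a finite-dimensional $N\subset L^\infty$, choose $2^k$ functions that are annihilated by $1$ and $b$ and are independent modulo $N$. Subtract their average and scale them down. The result is a small loading $\Delta$ whose values span $2^k-1$ dimensions modulo $N$. Taking $N=\operatorname{span}\{1,x(u)\}$ proves part 1.

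For part 2, Lemma B.3 gives an arbitrarily large $\psi\in\mathcal C$ that annihilates $1$ and every $x(u)$. Put
$$b'=b+\psi,\qquad b''=b'-\langle b',1\rangle,\qquad v=\frac{\operatorname{sgn}b''-\langle1,\operatorname{sgn}b''\rangle}{\|b''\|_1}.$$
Then $\langle b',v\rangle=1$. For large $\psi$, we have $\|v\|\le\eta^2$ and $\langle\psi,v\rangle=1-\langle b,v\rangle\ne0$. Hence $v\notin\operatorname{span}\{1,x(u)\}$.

Choose $\Delta$ as above, with $b'$ in place of $b$ and $N=\operatorname{span}\{1,v,x(u)\}$. The new loading and $1$ span $\operatorname{span}\{1,x(u),v,\Delta(u)\}$, which has dimension $2^k+1+(2^k-1)$. ∎

### C.2 Two Category Lemmas

Let $\mathbb G$ be a nonempty open subset of a complete metric space. By Baire's theorem, its residual subsets are nonempty.

**Lemma C.2.** Let $\gamma\mapsto x_\gamma$ be a continuous family of loadings on $\mathbb G$. Suppose that for each $k_0$, the points where $x_\gamma$ is free at some level $k\ge k_0$ are dense. Then for a residual set of $\gamma$, the equation $\int\ell(u)(1+x_\gamma(u))\,du=0$ has no nonzero solution $\ell\in L^1(du)$.

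*Proof.* Fix a cylinder set $Q$ and an integer $i$. Consider the points at which some $b\in L^1$ satisfies $\|\langle b,1+x_\gamma\rangle-\mathbf 1_Q\|_\infty<1/i$. They form an open set that contains every free point of high enough level, so the set is dense. On the intersection of these countably many sets, any solution $\ell$ has $\int_Q\ell\,du=0$ for every $Q$. ∎

**Lemma C.3.** Let $\mathbb G$ index laws whose observed densities $p_\gamma$ are uniformly bounded and depend continuously on $\gamma$ in $L^1$. Suppose every nonempty open $O\subset\mathbb G$ contains points $\gamma_j$ such that $p_{\gamma_j}$ converges weak\* to the observed density of a law in $\mathcal P_1$. Then the laws indexed by any residual subset of $\mathbb G$ are inseparable from $\mathcal P_1$.

*Proof.* Weak\* convergence of uniformly bounded densities passes to their $n$-fold products, because product functions span a dense subspace of $L^1$. Hence the rejection probability of any fixed test converges along $\gamma_j$.

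Take tests whose power tends to one throughout $\mathcal P_1$. For each $i$, consider the points $\gamma$ at which the rejection probability exceeds $1-1/i$ for some $n\ge i$. They form an open set, which meets every $O$ by the previous paragraph. The intersection of these sets is residual, so it meets every residual set. ∎

### C.3 Proof of Theorem 6.1

**Step 1: the null laws.** The mean-one elements of $\mathcal F$ and the mean-zero elements of $\mathcal H$ form Borel sets that are not σ-precompact. Let $K$ and $L$ be closed subsets of them given by Theorem B.1.

Consider all $\gamma=(\varphi,\alpha,h,\beta)$ with $\varphi\in K$, $h\in L$, $\langle\varphi,\alpha\rangle=0$ and $\langle1,\beta\rangle=0$. With the maximum of the four norms, they form a complete metric space. Let $\mathbb G$ be the nonempty open subset on which $\alpha$, $\beta$ and $\langle h,\beta\rangle$ have norm less than $1/8$.

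To $\gamma$ we attach the triple $(\alpha,\beta,\langle h,\beta\rangle)$ and $c=0$. The resulting law is in $\mathcal M(\mathcal F,\mathcal H)$ and has $f=0$. By averaging and Lemma C.1(1), the points where $\alpha$ and $\beta$ are free at a common, arbitrarily high level are dense. Lemma C.2, applied to $\alpha$, $-\alpha$ and $\beta$, shows that both proxies are complete on a residual set. This set defines $\mathcal P_0$.

**Step 2: restoring the bridge equations.** Fix a nonempty open $O\subset\mathbb G$. We construct an open set $V$ of triples with two properties:

- $V$ contains the triple of some point of $O$;
- for each triple in $V$, the function (7) with $c=0$ is a weak\* limit of observed densities from $O$.

Take $(\varphi,\alpha,h,\beta)\in O$, and take $r>0$ such that the ball of radius $2r$ around it in the complete space lies in $O$. Apply Lemma B.2 to the balls of radius $r$ around $\varphi$ in $K$ and around $h$ in $L$. This gives points $\varphi_j,h_j$ and bounded, mean-zero, weak\*-null sequences $\zeta_j,\xi_j$ with
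$$\langle\varphi_j,\zeta_j\rangle=\langle h_j,\xi_j\rangle=1.$$

By Arzelà–Ascoli, we may pass to a subsequence along which $\langle\varphi_j,\alpha\rangle\to\tau$ and $\langle h_j,\beta\rangle\to m^*$ uniformly on $\mathcal U$. Put $\alpha^*=\alpha-\tau$. Then $\|\tau\|\le r/8$ and $\langle\varphi_j,\alpha^*\rangle\to0$.

Let $V$ be the open ball of radius $\varepsilon$ around $(\alpha^*,\beta,m^*)$. The points $(\varphi_j,\alpha-\langle\varphi_j,\alpha\rangle,h_j,\beta)$ lie in $O$, and their triples converge to the centre of $V$. This gives the first property.

For $(\tilde\alpha,\tilde\beta,\tilde m)\in V$, put
$$\alpha_j=\tilde\alpha-\langle\varphi_j,\tilde\alpha\rangle\,\zeta_j,\qquad\beta_j=\tilde\beta+\big(\tilde m-\langle h_j,\tilde\beta\rangle\big)\,\xi_j.$$
These are loadings with $\langle\varphi_j,\alpha_j\rangle=0$, $\langle1,\beta_j\rangle=0$ and $\langle h_j,\beta_j\rangle=\tilde m$. For a constant $B$ that does not depend on $\varepsilon$,
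$$\limsup_j\|\alpha_j-\alpha\|\le r/8+B\varepsilon,\qquad\limsup_j\|\beta_j-\beta\|\le B\varepsilon.$$
With $\varepsilon=r/B$, the points $(\varphi_j,\alpha_j,h_j,\beta_j)$ eventually lie in $O$.

For each fixed integrable $b$, we have $\langle b,\alpha_j\rangle\to\langle b,\tilde\alpha\rangle$ uniformly on $\mathcal U$, and likewise for $\beta_j$. Testing (7) against product functions gives the second property.

**Step 3: a law with a nonzero effect.** By Steps 1 and 2, there is a point $(\varphi,\alpha,h,\beta)\in O$ whose triple $(\alpha,\beta,m)$ lies in $V$ and whose loadings are free at a common level $k$. Let $(T,g)$ be its pair in (7), and write $S_i=u_{k+i}$.

Apply Lemma C.1(2) to $(\alpha,\varphi,\mathcal F')$ to obtain $(\varphi',\sigma,\Delta)$. Apply it to $(\beta,h,\mathcal H')$ to obtain $(h',v,\Delta')$. Define
$$\alpha'=\alpha+S_1\big(\tfrac14(1-\sigma)+\Delta\big),\qquad\beta'=\beta+S_1\big(-\tfrac12v+\Delta'\big),\qquad m'=m-\tfrac12S_1,\qquad c=\tfrac18.$$
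For small $\eta$, the bounds (5) hold. We have $\langle\varphi',\alpha'\rangle=0$ and $\langle h',\beta'\rangle=m'$, and both loadings are free at level $k+1$. With $U$ reduced to $k+1$ coordinates, this law has all the properties required of $\mathcal P_1$. Let $\mathcal P_1$ consist of the laws obtained in this way.

The observed pair of this law is
$$T'=T-\tfrac18(1-\sigma)\otimes v+\int\Delta\otimes\Delta'\,du,\qquad g'=g+\tfrac18-\tfrac18(1-\sigma)=g+\tfrac18\sigma.\tag{8}$$

**Step 4: the same data with no effect.** Put
$$\tilde\alpha=\alpha+\eta S_1(1-\sigma)+\frac{S_2\,\sigma}{8\eta}+S_3\Delta,\qquad\tilde\beta=\beta-\frac{S_1\,v}{8\eta}+S_3\Delta',\qquad\tilde m=m+\eta S_2.$$
The $S_i$ are orthonormal, have mean zero, and are independent of the first $k$ coordinates. So this triple with $c=0$ has exactly the pair (8).

Since $\sigma,v,\Delta,\Delta'$ have norm at most $\eta^2$, the triple is within $O(\eta)$ of $(\alpha,\beta,m)$. It therefore lies in $V$ for small $\eta$. By Step 2, the observed density of the law from Step 3 is a weak\* limit of densities from $O$. Lemma C.3 completes the proof. ∎

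### C.4 Proof of Theorem 6.2

Write $a=(s,t)$. We use (6) with $\alpha$, $m$ and $c$ depending on $t$, and with $\beta$ independent of $t$. The calculations of Section C.1 then hold at each $t$.

**Step 1: the null laws.** Fix a nonconstant $\varphi^*\in\mathcal F$ with mean one. Fix a nonzero $h^*\in\mathcal H$ with mean zero and $\|h^*\|_1\le1$. Let $\Theta$ consist of all $(\varphi,h,\alpha)$ with
$$\varphi\in\{1,\varphi^*\},\qquad h\in\{0,\pm h^*\},\qquad\|\alpha\|\le\tfrac12,\qquad\langle\varphi,\alpha\rangle=0,$$
together with an extra copy $\dagger$ of $(1,0,0)$. Points other than $\dagger$ that share $(\varphi,h)$ are at distance $\|\alpha-\alpha'\|$. All other pairs of distinct points are at distance one. This metric $d$ is complete.

Consider maps $\theta:[0,1]\to\Theta$ that are almost-everywhere limits of measurable, finitely valued maps. They form a complete metric space under $\int d(\theta_t,\theta'_t)\,dt$. Call $t$ *idle* if $\theta_t=\dagger$.

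Let $\mathbb G$ be the set of pairs $(\beta,\theta)$ such that $\langle1,\beta\rangle=0$, $\|\beta\|<1/8$, and the idle set has measure greater than $1/2$. It is a nonempty open subset of a complete metric space. To such a pair we attach the law with $m_t=\langle h_t,\beta\rangle$ and $c_t=0$.

This law is in $\mathcal M(\mathcal F,\mathcal H)$ and has $f=0$. Its observed density is $L^1$-continuous in $(\beta,\theta)$. By Lemmas C.1(1) and C.2, $W$ is complete on a residual set, which defines $\mathcal P_0$.

**Step 2: a law with a nonzero effect.** Any nonempty open $O\subset\mathbb G$ contains a pair $(\beta,\theta)$ such that $\theta$ is finitely valued, all loadings have a common level $k$, and $\beta$ is free. Write $S_i=u_{k+i}$.

Apply Lemma C.1(2) to $(\beta,0,\mathcal H)$ to obtain $(h',v,\Delta')$. Since $\mathcal F$ is not bounded, it contains a mean-one $\varphi'$ with $\|\varphi'\|_1\ge\eta^{-2}$. Put $\sigma=\operatorname{sgn}\varphi'/\|\varphi'\|_1$, so that $\langle\varphi',1-\sigma\rangle=0$ and $\|\sigma\|\le\eta^2$.

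Define a law with $\beta'=\beta+S_1(-\frac12v+\Delta')$ as follows.

- At idle $t$, take $\alpha'=\frac14S_1(1-\sigma)$, $m'=-\frac12S_1$ and $c=\frac18$. The bridges are $\varphi'$ and $h'+s/8$.
- At other $t$, keep $(\varphi_t,h_t,\alpha_t)$, and take $m'_t=\langle h_t,\beta'\rangle$ and $c=0$.

For small $\eta$, the bounds (5) hold and the law is in $\mathcal M(\mathcal F,\mathcal H)$. It has $\int|f|\,dP_A\ge1/16$. Once $U$ is reduced to $k+1$ coordinates, $W$ is complete. Let $\mathcal P_1$ consist of the laws obtained in this way.

The pair $(T,g)$ is unchanged at non-idle $t$. At idle $t$ it equals
$$(T',g')=\big(-\tfrac18(1-\sigma)\otimes v,\ \tfrac18\sigma\big).$$

**Step 3: a mixture of null doses.** Choose mean-zero bounded functions $\xi,\zeta$ with $\langle h^*,\xi\rangle=\langle\varphi^*,\zeta\rangle=1$. Put
$$\tilde\beta=\beta-S_1v/\eta+\eta S_2\xi.$$
This is within $O(\eta)$ of $\beta$, and it also leaves $(T,g)$ unchanged at non-idle $t$. Under $\tilde\beta$, each point of $\Theta$ has a pair $(T,g)$, and $\dagger$ has the pair $(0,0)$. We write $(T',g')$ as a convex combination of these pairs.

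Any $e\in L^\infty(\nu_Z)$ splits as $e_1+e_2$, where $e_1=\langle\varphi^*,e\rangle\zeta$ is annihilated by $\varphi_1=1$ and $e_2$ is annihilated by $\varphi_2=\varphi^*$. Both parts have norm $O(\|e\|)$. Vanishing parts are omitted below.

- For $e=\eta(1-\sigma)/8$, give weight $2\|e_i\|$ to $\big(\varphi_i,\,0,\,S_1e_i/(2\|e_i\|)\big)$ for $i=1,2$. These points contribute $(-e\otimes v/\eta,\,0)=(T',0)$.
- For $e=\sigma/(8\eta)$, give weight $\|e_i\|$ to each of $\big(\varphi_i,\,\pm h^*,\,\pm S_2e_i/(2\|e_i\|)\big)$, with matching signs. Their contributions to $T$ cancel, and together they contribute $(0,\eta e)=(0,g')$.

These weights sum to $O(\eta)$. Give the remaining weight to $\dagger$.

**Step 4: oscillation in the dose.** Let $\vartheta:[0,1)\to\Theta$ take the points of Step 3 on intervals whose lengths are their weights. Set $\theta^j_t=\vartheta(jt\bmod1)$ at idle $t$, and $\theta^j_t=\theta_t$ elsewhere.

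Every pair $(\tilde\beta,\theta^j)$ is within $O(\eta)$ of $(\beta,\theta)$, uniformly in $j$. So all these pairs lie in $O$ for small $\eta$.

For each interval $J$, the function $\mathbf 1_J(jt\bmod1)$ converges weak\* to the length of $J$. Since (7) is affine in $(T,g)$, the observed densities of $(\tilde\beta,\theta^j)$ converge weak\* to that of the law from Step 2. Lemma C.3 completes the proof. ∎

## D PROOFS OF THE CHARACTERIZATION AND ITS COROLLARIES

**Proof of Theorem 3.5.** *Sufficiency.* Suppose $\mathcal F$ lies within distance $M_0$ of the constants. Since $\mathbb E[\varphi\mid A]=1$, we have $\mathbb E|\varphi|\le1+2CM_0$, and Theorem 5.1(a) applies. Nearly bounded classes are covered by Theorem 5.1(c).

Now let $\mathcal A$ be finite, and let one class be covered by compact sets $K_1,K_2,\dots$. Let $\tau_{n,i}$ be the largest $L^1(\nu)$ distance from a point of $K_i$ to the stage-$n$ step functions bounded by $N_n$. By compactness, $\tau_{n,i}\to0$ for each $i$. A diagonal choice gives $\delta_n\to0$ with $n^{-1/5}+\tau_{n,i}=o(\delta_n)$ for every $i$. The dose partitions eventually consist of single points, so Theorem 5.1(b) applies.

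*Necessity.* For part 1, use two of the doses, and apply Theorem 6.1 with both treatment classes equal to $\frac12\mathcal F$ and both outcome classes equal to $\frac12\mathcal H$. By convexity and symmetry, both resulting families lie in $\mathcal M(\mathcal F,\mathcal H)$. For part 2, transfer Theorem 6.2 to $\mathcal A$ by a Borel isomorphism.

In each case the two families share one law $P_A$. Given a consistent estimator, reject when $\int|\hat f_n|\,dP_A>1/32$. The rejection probability tends to one throughout $\mathcal P_1$ and to zero throughout $\mathcal P_0$. This contradicts inseparability. ∎

**Proof of Corollary 3.6.** By scaling, a linear space is nearly bounded only if it is finite-dimensional. The space $C[0,1]$ is Borel in $L^1$, being a continuous injective image of a Polish space. If it were σ-precompact, Baire's theorem in $C[0,1]$ would make its unit ball precompact in $L^1$. The functions $\sin(2\pi jz)$ show that this is false. Apply Theorem 6.1 with all four classes equal to $C[0,1]$. ∎

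**Proof of Corollary 3.7.** The class $\mathcal H$ is bounded and $\mathcal F$ is σ-precompact, so both models are learnable.

Since $\mathcal H$ has interior in $L^1$, it is not σ-precompact. Apply Theorem 6.1 with both unprimed classes equal to $\mathcal H$ and both primed classes equal to $L^1$. Then $\mathcal P_0\subset\mathcal M(L^1,\mathcal H)$.

In $\mathcal P_1$ the confounder is finite, so the treatment bridge equation is a finite, solvable system of continuous linear equations on $L^1$. The dense linear subspace $\mathcal F$ contains a solution of every such system. Hence $\mathcal P_1\subset\mathcal M(\mathcal F,L^1)$, and the union is not learnable. ∎

**Proof of Corollary 3.8.** A linear space of dimension at least two is not bounded in the sense of Definition 3.3. A linear space is nearly bounded exactly when it is finite-dimensional. Apply Theorem 3.5(2). ∎
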